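\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{rem}{Remark}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{theo}{Theorem}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\prob}{\mathbb P}
\newcommand{\esp}{\mathbb E}
\newcommand{\pen}{\mathrm{pen}}

\begin{document}

\begin{center}
{\Large\textbf{\textsf{A Short Proof of the Oracle Inequality\\[3pt] for Cox Process Learning}}}
\medskip

Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent This article gives an elementary proof of the oracle inequality of Biau, Cadre and Paris for the classification of Cox process trajectories by penalized logit risk minimization. A one-variable inequality bounds an exponential moment for each fixed classifier, and shrinking the parameter set by a factor $n$ makes this bound uniform. Markov's inequality then gives the result. No variance bound, covering number or empirical process theorem is needed. The theorem is obtained under its original assumptions, for every sample size and with an explicit constant. The same proof allows a penalty that is quadratic, instead of quartic, in the size of the model.
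\end{abstract}

\section{Introduction}
\subsection{Cox process classification and oracle inequalities}

In binary classification, a label $Y\in\{-1,1\}$ is to be predicted from an observation $W$, with the help of $n$ independent copies of $(W,Y)$. A common method is to fit a real-valued score in each of a sequence of models, select a model by penalizing the empirical risk, and predict with the sign of the selected score. An oracle inequality guarantees that the selected score is nearly as good as one chosen with knowledge of the distribution.
\medskip

\citet{BCP} studied this method when $W$ consists of the path of a Cox process and of the covariable that drives its intensity. Their main result (Theorem 2.2 there) is an oracle inequality with leading constant $2$ and a remainder of order $\ln n/n$. They derive it from a model selection theorem of \citet{BBM}, which rests on Talagrand's concentration inequality. To check the hypotheses of that theorem, they use a variance bound adapted from \citet{BLV}, symmetrization, the entropy of VC-subgraph classes, a bound of \citet{GK} on local Rademacher averages, and an estimate of the fixed point of a sub-root function.
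\medskip

We know of no other published proof of this theorem. There is, however, a classical and lighter route to results of the same type, due to \citet{Ba91}; see \citet{Me17} for a recent version with a single model. One bounds the variance of the excess loss by its mean, applies Bernstein's inequality, and takes a union bound over a net, which has to be counted. In the present problem this route needs some additional care, because the optimal score is not assumed to be bounded and the excess loss may therefore be unbounded from below. The proof given here replaces the variance bound and Bernstein's inequality by a single inequality between two functions of one real variable, which handles both tails at once. It replaces the net by the fact that a homothety of ratio $1/n$ in $\R^p$ multiplies volumes by $n^{-p}$.
\medskip

Both ideas have a history. The first starts from the fact that a likelihood ratio has mean at most one. This is the basis of the risk bounds of \citet{BC91} and \citet{Zh06}, and is an instance of the central condition of \citet{vE15}. Together with a one-sided bound on the ratio, it is known to yield comparisons between Kullback--Leibler and Hellinger or R\'enyi divergences \citep[see][]{BM98,YB98,GM20}. Lemma \ref{lem} below is a two-sided variant of these comparisons. The homothety is borrowed from the analysis of universal portfolios by \citet{BK99}, extended to general convex sets by \citet{HAK07}; we apply it to the deviation of the empirical risk instead of the cumulative loss. Exponential moments of maximized likelihood processes are also studied, by other means, in \citet{Sp09} and, for logistic regression, in \citet{CPZ26}. The contribution of this article is to combine the two ideas into a short and complete proof.

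\subsection{Classification strategy}

The setting is that of \citet{BCP}. Fix $T>0$ and a positive integer $u$. Let $X$ be a counting process on $[0,T]$, starting at $0$ and with jumps of size $1$, and let $Z$ be a covariable process with values in $[0,1]^d$. In the Cox model, $Z$ is independent of $Y$ and, given $Y=\pm1$, $X$ has intensity $\lambda_\pm(t,Z_t)$. For a counting path $x$, let $\tau(x)$ be the time of its $u$-th jump. (The value given to $\tau(x)$ when there is no such jump plays no role below.) The observation is the stopped pair $W=(X^\tau,Z^\tau)$, and the sample $(W_1,Y_1),\dots,(W_n,Y_n)$ consists of independent copies of $(W,Y)$.
\medskip

Let $(\varphi_j)_{j\ge1}$ be measurable functions on $[0,T]\times[0,1]^d$ with $\|\varphi_j\|_\infty\le L$. They define the features
$$\Phi_j(x,z)=\int_0^{T\wedge\tau(x)}\varphi_j(s,z_s)\,{\rm d}s,\qquad \Psi_j(x,z)=\int_0^{T\wedge\tau(x)}\varphi_j(s,z_s)\,{\rm d}x_s.$$
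For a positive integer $B$, the model is $\mathcal F_B=\{f_\theta:\theta\in\Theta_B\}$, where
$$\Theta_B=\big\{\theta=(a,b,c)\in\R^B\times\R^B\times\R:\ \max(\|a\|_1,\|b\|_1,|c|)\le B\big\}$$
and $f_\theta=\sum_{j=1}^B(a_j\Phi_j+b_j\Psi_j)+c$. The set $\Theta_B$ is compact and convex, with nonempty interior in $\R^{2B+1}$. Since $|\Phi_j|\le TL$ and $|\Psi_j|\le uL$,
\begin{equation}\label{bounded}
\|f\|_\infty\le UB\quad\mbox{for all }f\in\mathcal F_B,\qquad\mbox{where }U=1+(T+u)L.
\end{equation}

With the logit loss $\phi(t)=\log_2(1+e^t)$, the risk of a score $f$ and its empirical version are
$$A(f)=\esp\,\phi\big(-Yf(W)\big)\quad\mbox{and}\quad A_n(f)=\frac1n\sum_{i=1}^n\phi\big(-Y_if(W_i)\big).$$
Given positive integers $(B_k)_{k\ge1}$ and a penalty $\pen:\mathbb N^\star\to\R_+$, the estimate is $\hat f_n=\hat f_{\hat k}$, where
$$\hat f_k\in\underset{f\in\mathcal F_{B_k}}{\arg\min}\,A_n(f)\quad\mbox{and}\quad\hat k\in\underset{k\ge1}{\arg\min}\,\big[A_n(\hat f_k)+\pen(k)\big].$$
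These minima are attained, because $\Theta_{B_k}$ is compact and the penalties considered below tend to infinity with $k$.
\medskip

The estimate is compared with the minimizer of $A$ over all measurable scores, which is the log-odds function
$$f^\star(w)=\ln\frac{\prob(Y=1\,|\,W=w)}{\prob(Y=-1\,|\,W=w)}.$$
We allow $f^\star$ to take infinite values, with $\phi(-\infty)=0$. Its risk $A(f^\star)$ is the conditional entropy of $Y$ given $W$, in bits, and so lies in $[0,1]$. The excess risks are denoted by
$$D(f)=A(f)-A(f^\star)\quad\mbox{and}\quad D_n(f)=A_n(f)-A_n(f^\star).$$
The results are stated in Section 2 and proved in Section 3.

\section{Results}

The first theorem says that the empirical criterion $D_n+\pen$ lies between $2/3$ and $4/3$ times the ideal criterion $D+\pen$, on all models simultaneously. The ratio of these two numbers is the constant $2$ of the oracle inequality.

\begin{theo}\label{th1}
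Let $n\ge1$ and $\alpha,\delta>0$, and let $(B_k)_{k\ge1}$ be positive integers with $\sum_{k\ge1}B_k^{-\alpha}\le1$. Suppose that, for all $k\ge1$,
\begin{equation}\label{pen}
\pen(k)\ge\frac{24\,UB_k}{n\ln2}\Big[(2B_k+1)\ln n+\alpha\ln B_k+\delta+\ln4\Big].
\end{equation}
Then, with probability at least $1-e^{-\delta}$,
\begin{equation}\label{comparison}
|D_n(f)-D(f)|\le\frac{D(f)+\pen(k)}{3}\quad\mbox{for all $k\ge1$ and $f\in\mathcal F_{B_k}$},
\end{equation}
and on this event
\begin{equation}\label{oracle}
D(\hat f_n)+\pen(\hat k)\le2\inf_{k\ge1}\Big\{\inf_{f\in\mathcal F_{B_k}}D(f)+\pen(k)\Big\}.
\end{equation}
\end{theo}

The main theorem of \citet{BCP} is a special case. We state it in its original form, with the value $36$ for its unspecified universal constant.

\begin{theo}[\citealp{BCP}]\label{th2}
Let $n\ge1$ and $\alpha,\delta>0$, and let $B_1\le B_2\le\cdots$ be positive integers with $\sum_{k\ge1}B_k^{-\alpha}\le1$. Set
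$$A_k=UB_k\phi'(UB_k),\quad C_k=2\big(\phi(UB_k)+1-\ln2\big),\quad R_k=A_k^2B_kC_k+\frac{\sqrt{A_k}}{C_k},$$
and suppose that, for all $k\ge1$,
\begin{equation}\label{penBCP}
\pen(k)\ge36\left[R_k\frac{\ln n}{n}+\frac{C_k(\alpha\ln B_k+\delta+\ln2)}{n}\right].
\end{equation}
Then, with probability at least $1-e^{-\delta}$,
$$A(\hat f_n)-A(f^\star)\le2\inf_{k\ge1}\Big\{\inf_{f\in\mathcal F_{B_k}}\big(A(f)-A(f^\star)\big)+\pen(k)\Big\}.$$
\end{theo}

\begin{rem}
The proofs make no assumption on the law of $(W,Y)$. In particular, $f^\star$ need not be bounded or belong to any of the models, and its expression in terms of $\lambda_+$ and $\lambda_-$ is not used. The features need not be linearly independent.
\end{rem}

The coefficient of $\ln n/n$ is of order $U^3B_k^4$ in \eqref{penBCP} and of order $UB_k^2$ in \eqref{pen}. The smaller penalty gives faster rates. Suppose that $\inf_{\mathcal F_B}D={\rm O}(B^{-\beta/2})$, as Proposition 2.1 of \citet{BCP} shows under boundedness conditions and Sobolev-type regularity $\beta$. Take $B_k=2^k$, $\alpha=1$, $\delta=2\ln n$, and equality in \eqref{pen}. Choosing $B_k$ of order $(n/\ln n)^{2/(\beta+4)}$ on the right of \eqref{oracle} gives, with probability at least $1-n^{-2}$,
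$$A(\hat f_n)-A(f^\star)={\rm O}\Big((\ln n/n)^{\frac{\beta}{\beta+4}}\Big).$$
The exponent obtained from the original penalty is $\beta/(\beta+8)$.

\section{Proofs}

In this section we write
$$H(f)=|D_n(f)-D(f)|-\tfrac13D(f),$$
so that \eqref{comparison} says that $H\le\pen(k)/3$ on $\mathcal F_{B_k}$ for every $k$.

\subsection{Proof of Theorem \ref{th1}}

We need one lemma about a fixed score. Its proof occupies the next subsection.

\begin{lem}\label{lem}
Let $M\ge1$, and let $f$ be a measurable function with $\|f\|_\infty\le M$. Then $\esp\,2^{nH(f)/(8M)}\le2$.
\end{lem}

Fix $k$, put $B=B_k$ and $M=UB\ge1$, and let $\pi$ be the uniform probability measure on $\Theta_B$. Consider the continuous random function
$$S(\theta)=2^{nH(f_\theta)/(8M)},\qquad\theta\in\Theta_B.$$
Since $0\le\phi'\le1/\ln2<3/2$, both $D$ and $D_n$ are $\frac32$-Lipschitz for the supremum norm. Hence $H$ is $\frac72$-Lipschitz.
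\medskip

Let $\theta_0\in\Theta_B$. By convexity, the set $(1-\frac1n)\theta_0+\frac1n\Theta_B$ is contained in $\Theta_B$, and its $\pi$-measure is $n^{-(2B+1)}$. For every $\theta$ in this set, linearity and \eqref{bounded} give $\|f_\theta-f_{\theta_0}\|_\infty\le2M/n$. Thus $H(f_{\theta_0})\le H(f_\theta)+7M/n$, and so $S(\theta_0)\le2S(\theta)$. Integrating over the set, and recalling that $\theta_0$ is arbitrary, we get
$$\sup_{\Theta_B}S\le2n^{2B+1}\int_{\Theta_B}S\,{\rm d}\pi.$$
By Fubini's theorem and Lemma \ref{lem}, the right-hand side has expectation at most $4n^{2B+1}$. Markov's inequality and \eqref{pen} therefore yield
$$\prob\Big(\sup_{f\in\mathcal F_{B_k}}H(f)>\tfrac13\pen(k)\Big)\le4n^{2B+1}\,2^{-n\,\pen(k)/(24M)}\le B_k^{-\alpha}e^{-\delta}.$$
Summing over $k$ shows that \eqref{comparison} holds with probability at least $1-e^{-\delta}$.
\medskip

On this event, for every $k\ge1$ and $f\in\mathcal F_{B_k}$,
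\begin{align*}
\tfrac23\big(D(\hat f_n)+\pen(\hat k)\big)&\le D_n(\hat f_n)+\pen(\hat k)\\
&\le D_n(f)+\pen(k)\le\tfrac43\big(D(f)+\pen(k)\big).
\end{align*}
The middle inequality is the definition of $\hat f_n$, and the other two follow from \eqref{comparison}. This proves \eqref{oracle}. $\square$

\subsection{Proof of Lemma \ref{lem}}

Put $s=1/(8M)$. We first check that
\begin{equation}\label{slope}
e^{s|x|}-1\le\tfrac13|1-e^{-x}|\quad\mbox{for all }x\le2M.
\end{equation}
For $x\le0$, convexity gives $e^{s|x|}-1\le s(e^{|x|}-1)$, and $s\le1/3$. On $[0,2M]$, the left-hand side is convex, the right-hand side is concave, and both vanish at $0$. So it suffices to check $x=2M$, where
$$e^{1/4}-1<\tfrac27<\tfrac13(1-e^{-2})\le\tfrac13(1-e^{-2M}).$$
It follows that, for $t=\pm s$,
\begin{equation}\label{scalar}
e^{tx}-1-tx\le\tfrac s3\,(e^{-x}-1+x)\quad\mbox{for all }x\le2M.
\end{equation}
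Indeed, the right-hand side minus the left-hand side vanishes at $0$ and has derivative $\frac s3(1-e^{-x})-t(e^{tx}-1)$. Since $|e^{tx}-1|\le e^{s|x|}-1$, inequality \eqref{slope} shows that this derivative is nonpositive on $(-\infty,0]$ and nonnegative on $[0,2M]$.
\medskip

Now let $q(y|w)=1/(1+e^{-yf(w)})$, and define $q^\star$ in the same way from $f^\star$. Then $q(\cdot|w)$ is a probability distribution on $\{-1,1\}$, and $q^\star(\cdot|W)$ is the conditional law of $Y$ given $W$. The random variable
$$G=\ln\frac{q^\star(Y|W)}{q(Y|W)}=\big[\phi(-Yf(W))-\phi(-Yf^\star(W))\big]\ln2$$
is integrable, with mean $m=D(f)\ln2$. It satisfies
$$G\le\ln(1+e^M)\le2M\quad\mbox{and}\quad\esp\,e^{-G}=\esp\sum_{y:\,q^\star(y|W)>0}q(y|W)\le1.$$
Setting $x=G$ in \eqref{scalar} and taking expectations, we obtain, for $t=\pm s$,
$$\esp\,e^{tG}\le1+tm+\tfrac13sm\le e^{tm+sm/3}.$$
Let $G_1,\dots,G_n$ be the copies of $G$ given by the sample. By independence,
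$$\esp\exp\Big(t\sum_{i=1}^n(G_i-m)-\tfrac13nsm\Big)\le1,\qquad t=\pm s.$$
The larger of the two exponents equals $nsH(f)\ln2$. Adding the two inequalities thus gives $\esp\,2^{nsH(f)}\le2$. $\square$

\subsection{Proof of Theorem \ref{th2}}

By Theorem \ref{th1}, it is enough to show that \eqref{penBCP} implies \eqref{pen}. Since $\phi(t)\ge t/\ln2$, we have $C_k\ge2UB_k/\ln2$. Since $UB_k\ge1$ and $\phi'$ is increasing,
$$A_k\ge\phi'(1)=\frac1{(1+e^{-1})\ln2}>1,$$
and hence $R_k\ge B_kC_k$. The right-hand side of \eqref{pen} is therefore at most
\begin{align*}
&\frac{12\,C_k}{n}\Big[3B_k\ln n+2(\alpha\ln B_k+\delta+\ln2)\Big]\\
&\qquad\le36\left[R_k\frac{\ln n}{n}+\frac{C_k(\alpha\ln B_k+\delta+\ln2)}{n}\right].\quad\square
\end{align*}

\begin{thebibliography}{99}

\bibitem[Barron(1991)]{Ba91}
A.R. Barron. Complexity regularization with application to artificial neural networks. In G.~Roussas, editor, \emph{Nonparametric Functional Estimation and Related Topics}, pages 561--576. Kluwer, Dordrecht, 1991.

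\bibitem[Barron and Cover(1991)]{BC91}
A.R. Barron and T.M. Cover. Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory}, 37:1034--1054, 1991.

\bibitem[Biau et~al.(2014)]{BCP}
G.~Biau, B.~Cadre, and Q.~Paris. Cox process functional learning. arXiv:1410.4029, 2014.

\bibitem[Birg\'e and Massart(1998)]{BM98}
L.~Birg\'e and P.~Massart. Minimum contrast estimators on sieves: Exponential bounds and rates of convergence. \emph{Bernoulli}, 4:329--375, 1998.

\bibitem[Blanchard et~al.(2003)]{BLV}
G.~Blanchard, G.~Lugosi, and N.~Vayatis. On the rate of convergence of regularized boosting classifiers. \emph{Journal of Machine Learning Research}, 4:861--894, 2003.

\bibitem[Blanchard et~al.(2008)]{BBM}
G.~Blanchard, O.~Bousquet, and P.~Massart. Statistical performance of support vector machines. \emph{The Annals of Statistics}, 36:489--531, 2008.

\bibitem[Blum and Kalai(1999)]{BK99}
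A.~Blum and A.~Kalai. Universal portfolios with and without transaction costs. \emph{Machine Learning}, 35:193--205, 1999.

\bibitem[Chardon et~al.(2026)]{CPZ26}
H.~Chardon, R.~Pathak, and N.~Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.

\bibitem[Gin\'e and Koltchinskii(2006)]{GK}
E.~Gin\'e and V.~Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. \emph{The Annals of Probability}, 34:1143--1216, 2006.

\bibitem[Gr\"unwald and Mehta(2020)]{GM20}
P.D. Gr\"unwald and N.A. Mehta. Fast rates for general unbounded loss functions: From ERM to generalized Bayes. \emph{Journal of Machine Learning Research}, 21, 2020. arXiv:1605.00252.

\bibitem[Hazan et~al.(2007)]{HAK07}
E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69:169--192, 2007.

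\bibitem[Mehta(2017)]{Me17}
N.A. Mehta. Fast rates with high probability in exp-concave statistical learning. In \emph{Proceedings of AISTATS}, 2017. arXiv:1605.01288.

\bibitem[Spokoiny(2009)]{Sp09}
V.~Spokoiny. A penalized exponential risk bound in parametric estimation. arXiv:0903.1721, 2009.

\bibitem[van Erven et~al.(2015)]{vE15}
T.~van Erven, P.D. Gr\"unwald, N.A. Mehta, M.D. Reid, and R.C. Williamson. Fast rates in statistical and online learning. \emph{Journal of Machine Learning Research}, 16:1793--1861, 2015.

\bibitem[Yang and Barron(1998)]{YB98}
Y.~Yang and A.R. Barron. An asymptotic property of model selection criteria. \emph{IEEE Transactions on Information Theory}, 44:95--116, 1998.

\bibitem[Zhang(2006)]{Zh06}
T.~Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{The Annals of Statistics}, 34:2180--2210, 2006.

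\end{thebibliography}
\end{document}
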